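\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}

\def\E{{\mathbb E}}
\def\A{{\mathcal A}}
\def\I{{\mathcal I}}
\def\LL{{\mathcal L}}
\def\HH{{\mathcal H}}
\def\KK{{\mathcal K}}

\title{Identifiability of arbitrary TKF91 mixtures with bounded ancestral length on five or more taxa}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study data in which every locus has its own ancestral sequence, rooted binary gene tree, indel rates, base frequencies and reversible substitution rates, drawn jointly from an unknown distribution. Each locus evolves by the TKF91 process without immortal link and contributes one unaligned sequence per taxon. We prove that the whole distribution is identifiable, with time measured in units of the deletion rate, if the alphabet has at least three letters, there are at least five taxa, and the ancestral sequences have bounded length. The distribution may be continuous, and no genericity is assumed. It can be estimated consistently under a logarithmic moment condition. If it is supported in a known compact set, the frequencies of gene tree topologies can be estimated at a polynomial rate in the number of loci. Identifiability fails on four or fewer taxa. It also fails without insertions, where any two positive vectors of topology frequencies can produce the same data distribution.
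\end{abstract}

\section{Introduction}

A phylogeny can be inferred from sequences only if it is determined by their distribution. For models with insertions and deletions (indels), this question has mostly been studied in the model of Thorne, Kishino and Felsenstein (TKF91) \cite{TKF}. Thatte \cite{Thatte} recovered the tree from the law of the sequence lengths at stationarity. Daskalakis and Roch \cite{DR} reconstructed it from long unaligned sequences, and Fan and Roch \cite{FR} recovered the ancestral sequence when the rates are known. Xue, Legried and Fan \cite{XLF} identified all three objects at once. They showed that, for binary sequences with known base frequencies, the law of the leaves determines the ancestor, the tree and the scaled rates, however short the ancestor is.

The estimators of \cite{XLF} use independent replicates that start from the same ancestor and follow the same tree with the same rates. The replicates found in a genome are its loci, and these share none of the three. Each has its own ancestor. Gene trees differ because of incomplete lineage sorting, hybridization and transfer, and rates vary along the genome. The data therefore come from a \emph{mixture}, with a new component for every locus. Recombination-free loci are also short, so the components cannot be estimated one at a time.

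In substitution-only models, mixing can destroy identifiability. Mixtures on different topologies can have the same law \cite{SSH,SV}, and two sets of edge lengths on one tree can mimic another tree \cite{MS}. Positive results restrict the mixture. They cover generic mixtures of two or three trees under group-based models \cite{APRS,LS}, generic mixtures of a limited number of trees with shared splits \cite{RS,KS}, and typical mixtures of large trees \cite{MR}. For loci of bounded length, partitioned likelihood and the usual summary methods are inconsistent estimators of the species tree \cite{RNW}.

In this paper we show that insertions remove the need for such restrictions. On at least five taxa and three letters, the law of the unaligned sequences at one locus determines the \emph{entire joint distribution} across loci of the ancestor, the rooted gene tree with its edge lengths, the ratio of the indel rates, the base frequencies and the substitution matrix. The only assumption on this distribution is that ancestors have bounded length; a single site is enough. Five taxa are necessary. Without insertions, not even the frequencies of the topologies are determined. We also give an estimator that is consistent under a logarithmic moment condition, and one with a polynomial rate when the support lies in a known compact set.

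The information comes from the fact that a short ancestor has arbitrarily long descendants with positive probability. To use it for mixtures we need formulas that are \emph{linear} in the law of the data. Our proof (i) finds statistics of the unaligned sequences whose expectations are sums of monomials in certain functions of the parameters, (ii) separates these sums by solving a moment problem, and (iii) inverts the functions explicitly.

\bigskip

{\bf Organization. } Section~\ref{sec:defs} defines the model. Section~\ref{sec:results} states the results and reduces the main theorem to two constructive statements, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:alg} treats estimation. The negative results and an approximation lemma are proved in the Appendix.

\section{Basic definitions}\label{sec:defs}

Fix an alphabet $\A$ with $\kappa\ge2$ letters and a set $[n]$ of $n\ge2$ taxa. Let $\mathcal S$ be the set of finite sequences over $\A$, including the empty one.

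\begin{definition}[Indel process]\label{Def:indel}
Let $\lambda>0$, let $\pi$ be a positive probability vector on $\A$, and let $R$ be a rate matrix with $\pi_aR_{ab}=\pi_bR_{ba}>0$ for $a\ne b$. In the {\bf indel process} on $\mathcal S$, every site undergoes the following events independently.
\begin{itemize}
\item (Substitution) Its letter changes from $a$ to $b$ at rate $R_{ab}$.
\item (Deletion) It is removed at rate $1$.
\item (Insertion) At rate $\lambda$ it gives birth to a site immediately to its right, whose letter is drawn from $\pi$.
\end{itemize}
\end{definition}

\begin{remark}\rm
As in \cite{XLF}, there is no immortal link. The process of \cite{XLF} is the case $\kappa=2$, and DNA is the case $\kappa=4$. Only products of rates and times affect the law, so setting the deletion rate to $1$ merely fixes the time unit of each locus. We allow $\lambda=1$.
\end{remark}

A \emph{gene tree} $T$ is a rooted binary tree with leaf set $[n]$ and positive, finite edge lengths. It need not be ultrametric. Its root is the most recent common ancestor of the leaves, so $T$ has two \emph{sides}, each consisting of one edge from the root and the subtree below that edge. The process starts from a sequence $\vec x$ at the root and runs down the tree, with independent copies after each branching. The sequence at leaf $u$ is $\I_u$, its length is $L_u$, and its $i$-th letter is $\I_u(i)$. Sites at different leaves are \emph{homologous} if they are copies of one site. Homology is not observed.

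\begin{definition}[Types and mixtures]
The {\bf type} of a locus is $\theta=(\vec x,\vartheta)$, where $\vec x$ is a nonempty sequence and $\vartheta=(T,\lambda,\pi,R)$. Let $\Theta$ be the set of types, and let $\LL_\theta$ be the law of $(\I_u)_{u\in[n]}$. For a finite signed Borel measure $Q$ on $\Theta$, put
\[
\LL_Q=\int\LL_\theta\,Q(d\theta).
\]
A probability measure $Q$ is a {\bf mixing distribution}. It has {\bf bounded ancestral length} if it is carried by $\Theta_{\bar M}=\{\theta:|\vec x|\le\bar M\}$ for some $\bar M<\infty$.
\end{definition}

The space $\Theta$ is a disjoint union of open subsets of Euclidean spaces, one for each ancestor and rooted topology. Its coordinates are the edge lengths, $\lambda$, all but one of the $\pi_a$, and the symmetric ratios $R_{ab}/\pi_b$.

\bigskip
\noindent
{\bf Notation. }
The depth of leaf $u$ is $t_u$, and the distance between $u$ and $v$ is $t_{uv}$. We set
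\[
\beta_t=e^{(\lambda-1)t},\qquad c_t=\lambda\int_0^t\beta_s\,ds,\qquad q_t=\frac{c_t}{1+c_t},\qquad \eta_t=\frac{q_t}{\lambda},
\]
so that
\begin{equation}\label{E:id}
c_{s+t}=c_t+\beta_tc_s,\qquad 1+c_t-\beta_t=c_t/\lambda,\qquad 1-\eta_t=\beta_t(1-q_t).
\end{equation}
For functions on $\A$, let $\langle f,g\rangle=\sum_a\pi_af(a)g(a)$. A function $f$ is \emph{centered} if $\langle f,1\rangle=0$, and $\HH$ is the space of centered functions. By reversibility, $e^{tR}$ is self-adjoint and positive definite, and it maps $\HH$ onto itself. The indicator of a letter $a$ is $1_a$.

A \emph{statistic} is a bounded function of the leaf sequences that does not involve the type. For a polynomial $p$, $\|p\|_1$ is the sum of the norms of its coefficients. Analytic means real-analytic. A map into a Euclidean space is \emph{analytically invertible} if it is analytic and one-to-one, and it has an analytic left inverse near each point of its domain.

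\section{Main result}\label{sec:results}

\begin{theorem}\label{T:main}
Suppose $\kappa\ge3$ and $n\ge5$. If two mixing distributions $Q$ and $Q'$ have bounded ancestral length and $\LL_Q=\LL_{Q'}$, then $Q=Q'$.
\end{theorem}

The bound on the ancestral length need not be known. Edge lengths and rates may be unbounded, and the components of a type may depend on each other in any way. Theorem~\ref{T:main} follows from Theorems~\ref{T:tree} and~\ref{T:moments} below. The first recovers a side of the tree from finitely many numbers. The second gives access to the joint moments of these numbers under $Q$. The deduction is in Section~\ref{S:moments}.

\begin{corollary}\label{C:main}
Suppose $\kappa\ge3$, $n\ge5$, and $Q$ has bounded ancestral length.
\begin{enumerate}
\item[(i)] $Q$ is identifiable from the law of the concatenation of a known number $m$ of independent loci, without their boundaries.
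\item[(ii)] Suppose the gene tree topology follows the multispecies coalescent on a rooted binary species tree with positive, finite internal edge lengths. Given the topology, the rest of the type may have any law. Then the rooted species tree and its internal edge lengths in coalescent units are identifiable from $\LL_Q$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $e_0>0$ be the probability that all sequences of a locus are empty. For the concatenation this probability is $e_0^m$. The concatenation equals any other tuple $y$ with probability $me_0^{m-1}\LL_Q(y)$, plus terms that involve only tuples of smaller total length. So $\LL_Q$ is determined recursively.

(ii) The gene tree agrees with the species tree on three given taxa with probability $1-\frac23e^{-s}$, where $s$ is the internal length of the induced species tree. Each other resolution has probability $\frac13e^{-s}$ \cite{PN}. These probabilities are determined by $Q$, and they determine the species tree.
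\end{proof}

When all ancestors have length one, part (i) concerns the classical model in which each site chooses its own tree and rates, with indels added.

\bigskip
\noindent
{\bf Relation to existing results. }
Theorem 1 of \cite{XLF} concerns a single type, and it needs $\pi$ to be known in order to identify the ancestor and the substitution rate. It covers two letters, two taxa and an edge above the first branching, which Theorem~\ref{T:main} does not. Its formulas are nonlinear in the moments of the data, so they do not pass to mixtures.

For substitution-only models, Rhodes and Sullivant \cite{RS} prove generic identifiability for fewer than $\kappa^{\lceil n/4\rceil-1}$ components on one topology, with an extension to topologies that share deep splits. Some limit on the number of components is unavoidable there, since the laws lie in a finite-dimensional space. With infinitely many character states, a topology common to all components is identifiable; see \cite{MoS} and the discussion in \cite{MS}. Species trees are identifiable from aligned short loci under the coalescent when rate variation is suitably restricted \cite{CK,DNR,ALR}. Those results do not recover an unrestricted distribution of gene trees. We know of no earlier result that does so from ancestors of bounded length.

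Several of our tools are known. Solving a moment problem is a classical way to identify a mixture; see \cite{Teicher} for the general setting. Centered letters are used in \cite{DR} to detect homologous sites. The renewal property in Section~\ref{S:renewal} is that of the contour of a splitting tree \cite{Lambert}, and related Markov structures appear in statistical alignment \cite{HJP,AG}. What we add is a choice of statistics for which unobserved homology still leads to exact product formulas, together with a way to separate the terms of those formulas.

\subsection{Constructive proof for phylogeny and insertion rate}

Let $S$ be a side with leaf set $C$. Choose a \emph{reference leaf} $r\in C$ and put $D=C\setminus\{r\}$. Start the process from one site. We shall see that for $z\in(0,1]^D$ the ratio
\begin{equation}\label{E:rho}
\rho(z)=\frac{\E\big[\prod_{u\in D}z_u^{L_u};\,L_r=\ell+1\big]}{\E\big[\prod_{u\in D}z_u^{L_u};\,L_r=\ell\big]}
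\end{equation}
does not depend on $\ell\ge1$. Let $G=\{\frac15,\frac25,\frac35\}^D$, which is a single point if $D$ is empty.

\begin{theorem}[Constructive proof for phylogeny and insertion rate]\label{T:tree}
On the set of pairs $(S,\lambda)$ in which $S$ has leaf set $C$, the map $(S,\lambda)\mapsto(\lambda,\rho|_G)$ is analytically invertible. If $|C|\ge3$, then so is $(S,\lambda)\mapsto\rho|_G$.
\end{theorem}

Five taxa guarantee that one side of every gene tree has at least three leaves.

\subsection{Constructive proof for the mixing distribution}\label{S:moments}

Let $C$ be a nonempty proper subset of $[n]$, with complement $C'$. Let $\mathcal V_C$ be the set of $\vartheta$ whose sides have leaf sets $C$ and $C'$. We call $\Theta(C,M)=\A^M\times\mathcal V_C$ a \emph{stratum}. A type is \emph{below} $(C,M)$ if neither of its sides contains all of $C$, or if it lies in $\Theta(C,M')$ for some $M'<M$.

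\begin{theorem}[Constructive proof for the mixing distribution]\label{T:moments}
Let $|C|\ge3$ and $1\le M\le\bar M$. There are finite sets $\Omega_*\subseteq\Omega$, $\mathcal F$ and $I$, a constant $A$, and the following bounded analytic maps on $\mathcal V_C$:
\[
\Xi_\omega\in[0,1]^I\ \ (\omega\in\Omega),\qquad B\in[-1,1]^{\A\cup\A^2},\qquad W\in\mathbb R\setminus\{0\},\qquad \Gamma_f\in\mathbb R^{\A^M}\ \ (f\in\mathcal F).
\]
They have these properties.
\begin{enumerate}
\item[(a)] For every $f\in\mathcal F$, polynomial $p$ on $[0,1]^I$ and multi-index $\gamma$ on $\A\cup\A^2$, there is a statistic $H$ with $|H|\le A^{1+|\gamma|}\|p\|_1$ such that $\E_\theta H=0$ for all $\theta\in\Theta_{\bar M}$ below $(C,M)$, and
\begin{equation}\label{E:key}
\E_\theta H=\Gamma_f(\vec x,\vartheta)\sum_{\omega\in\Omega}W_{\omega,\gamma}(\vartheta)\,p\big(\Xi_\omega(\vartheta)\big)\qquad\text{for }\theta\in\Theta(C,M).
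\end{equation}
The weights $W_{\omega,\gamma}$ are continuous, do not depend on $f$ or $p$, and satisfy
\[
\sum_{\omega\in\Omega}|W_{\omega,\gamma}|\le A^{1+|\gamma|},\qquad \sum_{\omega\in\Omega_*}W_{\omega,\gamma}=WB^\gamma .
\]
\item[(b)] There is a Borel set $\mathcal Z$ such that, for every $\vartheta$, we have $\Xi_\omega(\vartheta)\in\mathcal Z$ if and only if $\omega\in\Omega_*$. There is a coordinate projection $\mathrm{pr}$ such that $\Phi=\mathrm{pr}\circ\Xi_\omega$ is the same for all $\omega\in\Omega_*$. The map $(\Phi,B)$ is analytically invertible on $\mathcal V_C$.
\item[(c)] If $\kappa\ge3$, then for every $\vartheta$ the functions $\Gamma_f(\cdot,\vartheta)$, $f\in\mathcal F$, span $\mathbb R^{\A^M}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Suppose $\sigma=Q-Q'$ is nonzero. It is carried by some $\Theta_{\bar M}$, and $\LL_\sigma=0$. Among the strata on which $\sigma$ is nonzero, choose $\Theta(C,M)$ with $|C|$ maximal, and then with $M$ maximal for this $C$. Since $n\ge5$, we have $|C|\ge3$. Every other stratum on which $\sigma$ is nonzero lies below $(C,M)$. So the restriction $\sigma_1$ of $\sigma$ to $\Theta(C,M)$ integrates the right side of \eqref{E:key} to zero.

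Fix $f$ and $\gamma$, and consider the sum of push-forwards
\[
\sum_{\omega\in\Omega}(\Xi_\omega)_*\big(\Gamma_fW_{\omega,\gamma}\,\sigma_1\big).
\]
This finite signed measure on a cube annihilates all polynomials, so it is zero. Restrict it to $\mathcal Z$ and apply $\mathrm{pr}$. This gives $\Phi_*(\Gamma_fWB^\gamma\sigma_1)=0$. As $\gamma$ is arbitrary, all moments of $(\Phi,B)_*(\Gamma_fW\sigma_1)$ vanish, so this measure is zero too.

The map $(\Phi,B)$ is continuous and one-to-one, so it sends Borel sets to Borel sets. Since $W$ never vanishes, we obtain
\[
\sum_{\vec x\in\A^M}\Gamma_f(\vec x,\vartheta)\,\sigma_1(\{\vec x\}\times d\vartheta)=0\qquad\text{for all }f\in\mathcal F.
\]
Take densities with respect to a common dominating measure on $\mathcal V_C$. By (c), all of them vanish almost everywhere. Hence $\sigma_1=0$, a contradiction.
\end{proof}

\subsection{Consistency and rates}

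Let $\Psi(\theta)$ be the sum of the absolute logarithms of all edge lengths, of $\lambda$, of all $\pi_a$, and of all $R_{ab}$ with $a\neq b$.

\begin{theorem}\label{T:est}
Suppose $\kappa\ge3$ and $n\ge5$, and observe $N$ independent loci with law $\LL_Q$.
\begin{enumerate}
\item[(i)] There is an estimator that converges weakly to $Q$, almost surely, whenever $Q$ has bounded ancestral length and $\int\Psi\,dQ<\infty$.
\item[(ii)] For each compact $\KK\subset\Theta$ there is an estimator $\widehat Q_N$ with the following property. For each analytic function $\varphi$ on $\Theta$ there are $A,\alpha>0$ such that, for all $Q$ carried by $\KK$ and all $N$,
\[
\E\Big|\int\varphi\,d\widehat Q_N-\int\varphi\,dQ\Big|\le AN^{-\alpha}.
\]
\end{enumerate}
\end{theorem}

Indicators of a topology or of an ancestor are locally constant, hence analytic. So part (ii) covers their frequencies, as well as all joint moments of the edge lengths and rates. We do not compute $\alpha$, and it may be very small.

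\subsection{The need for five taxa and for insertions}

\begin{theorem}\label{T:neg}
Let $\kappa\ge2$.
\begin{enumerate}
\item[(i)] If $2\le n\le4$, there are two distinct finitely supported mixing distributions, with ancestors of length one, that give the same law.
\item[(ii)] Let $n\ge3$ and switch off insertions, either keeping or removing deletions. Fix any $\vec x$, $\pi$ and $R$. Let $\mathbf p$ and $\mathbf p'$ be any two positive probability vectors on the rooted binary topologies. Then there are finitely supported distributions of gene trees, with topology frequencies $\mathbf p$ and $\mathbf p'$, that give the same law.
\end{enumerate}
\end{theorem}

The coalescent gives positive probability to every topology. So without insertions, any two species trees can produce the same data in the setting of Corollary~\ref{C:main}(ii).

\section{Proofs}\label{sec:proofs}

The first two subsections describe the process. The third proves Theorem~\ref{T:tree}, and the remaining ones prove Theorem~\ref{T:moments}.

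\subsection{The law of one locus}

We use the transition probabilities of \cite[Eq.~(8)--(10)]{TKF}, which are recalled in the Appendix of \cite{XLF}. After time $t$, the family of a single site is
\begin{itemize}
\item the site itself followed by $j\ge0$ inserted sites, with probability $e^{-t}(1-q_t)q_t^j$;
\item a run of $j+1$ inserted sites, with probability $(1-\eta_t-e^{-t})(1-q_t)q_t^j$;
\item empty, with probability $\eta_t$.
\end{itemize}
The inserted sites carry independent letters with law $\pi$.

\begin{lemma}\label{L:analytic}
The map $\theta\mapsto\LL_\theta$ from $\Theta$ to $\ell^1(\mathcal S^n)$ is analytic.
\end{lemma}

\begin{proof}
Concatenation in each coordinate makes $\ell^1(\mathcal S^n)$ a Banach algebra with unit. At a point of $T$, let $X_a$ be the law of the leaf sequences generated by one site with letter $a$, and let $\bar X=\sum_a\pi_aX_a$. At a leaf, $X_a$ is a point mass. At an internal vertex, it is the product of its values at the tops of the two child edges. By the probabilities above and \eqref{E:id}, moving up an edge of length $t$ replaces $X_a$ by
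\begin{equation}\label{E:rec}
\Big[1+(\beta_t-c_t)(\bar X-1)+e^{-t}\sum_b(e^{tR})_{ab}(X_b-\bar X)\Big]\big(1-c_t(\bar X-1)\big)^{-1}.
\end{equation}
The inverse equals $(1-q_t)\sum_jq_t^j\bar X^j$. At the root, $\LL_\theta=X_{x_1}\cdots X_{x_{|\vec x|}}$. Products and inverses are analytic operations in a Banach algebra.
\end{proof}

Replace every letter at leaf $u$ by a scalar $z_u$. Then \eqref{E:rec} shows that the generating function of the lengths, started from one site, is a ratio $U/\Delta$ computed as follows. At leaf $u$, put $(U,\Delta)=(z_u,1)$. At an internal vertex, multiply the two pairs coordinatewise. Along an edge of length $t$, apply
\begin{equation}\label{E:Delta}
(U,\Delta)\mapsto\big(\Delta+(\beta_t-c_t)(U-\Delta),\ \Delta-c_t(U-\Delta)\big).
\end{equation}
From now on, $\Delta$ denotes the denominator at the top of a side. It has degree at most one in each variable, is positive on $[0,1]^C$, and equals $1$ at $(1,\dots,1)$. By \eqref{E:id}, the maps \eqref{E:Delta} form a semigroup that fixes $(1,1)$. Setting some variables to $1$ therefore gives the denominator of the subtree spanned by the root and the remaining leaves.

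\subsection{A renewal structure along the reference leaf}\label{S:renewal}

Fix a side with reference leaf $r$ and other leaves $D$, and start from one site. Call the path from the root to $r$ the \emph{spine}. List all sites that ever exist on the spine, placing each newborn immediately after its parent and keeping deleted sites in the list. The sites alive at time $t_r$ are the \emph{survivors}, and they form $\I_r$ in the order of the list.

For $u\in D$, a listed site \emph{contributes} to $\I_u$ the descendants of its copy at the vertex where the path to $u$ leaves the spine. It contributes nothing if it is not alive there. The sequence $\I_u$ is the concatenation of these contributions in the order of the list. Given the lifetimes on the spine, different sites make independent contributions to the indel history.

Reveal the list one site at a time. Suppose the current site ends at time $s$, where $s=t_r$ for a survivor. The next site is its youngest child or, if it has none, the youngest unlisted child of its nearest ancestor that has one. In both cases, it is the last birth off the ancestral line of the current site during $[0,s]$. These births have not yet been examined, so they form a Poisson process of rate $\lambda$ independent of the past. The list ends if there are none. In particular, \emph{the indel history of the list after a survivor is independent of the past and always has the same law.}

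Start just after a survivor. If there is another survivor, call the sites up to and including it the \emph{segment}. Otherwise call the remaining sites the \emph{tail}. For $z\in(0,1]^D$, give a factor $z_u$ to each site contributed to $\I_u$. The \emph{weight} of a part of the list is the product of its factors. Define
\begin{align*}
\rho(z)&=\E[\text{weight of the segment};\ \text{there is a segment}],\\
\tau(z)&=\E[\text{weight of the tail};\ \text{there is no segment}],\\
\iota(z)&=\E[\text{weight of the initial site};\ \text{it is a survivor}],
\end{align*}
and put $\zeta=\iota\tau/\rho$. The renewal property shows that $\rho$ satisfies \eqref{E:rho}.

We need one more quantity. Let $z$ and $z'$ agree outside coordinate $u$. Define $w_u(z,z')$ as $\rho(z)$ was defined, but on the event that the survivor ending the segment has a homolog in $\I_u$. The homolog receives the factor $1$, and the contributed sites of $\I_u$ to its right receive $z'_u$ in place of $z_u$. Since $u$ leaves the spine at a positive depth, this event has positive probability. Thus $\rho$, $\tau$, $\iota$ and $w_u$ lie in $(0,1]$. They depend on the type only through $(S,\lambda)$.

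\begin{lemma}\label{L:rho}
The function $\rho$ is strictly increasing in each coordinate. Writing $y$ for the variable of $r$, we have
\begin{equation}\label{E:pole}
\Delta(y,z)=\Delta(0,z)\,\big(1-y\rho(z)\big).
\end{equation}
If $D\neq\emptyset$ and $z_u<z'_u$ for all $u\in D$, then $\zeta(z)<\zeta(z')$. The values of $\rho$, $\tau$ and $\iota$ are analytic in $(S,\lambda)$.
\end{lemma}

\begin{proof}
A segment contributes to $\I_u$ with positive probability, which gives the first claim.

Let $P_j\in(0,1]$ be the generating function, evaluated at $z$, of the subtree that hangs from the $j$-th branching of the spine. After averaging over these subtrees, each site alive at that branching has a factor $P_j$. So $\rho$, $\tau$ and $\iota$ are functions of $P=(P_j)_j$. They are defined for all $P_j\in[0,1]$, and $\iota=e^{-t_r}\prod_jP_j$.

Run the recursion \eqref{E:Delta} along the spine with the pair $(P_j,1)$ for the $j$-th subtree. The resulting denominator $\widetilde\Delta(y,P)$ is affine in each variable, and it differs from $\Delta$ by a factor free of $y$. It equals $\prod_e(1+c_e(1-F_e))$. Here $e$ runs over the edges of the spine, $c_e$ is $c_t$ at the length of $e$, and $F_e$ is the generating function at the lower end of $e$.

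A site that survives edge $e$ is followed by a geometric number of inserted sites. Together they have generating function $1/(1+c_e(1-F_e))$. So, on the event that the initial site is a survivor, the generating function of the lengths is $y\iota/\widetilde\Delta$. By the renewal property it is also $y\iota\tau/(1-y\rho)$. Hence
\[
\widetilde\Delta=(1-y\rho)/\tau,
\]
which gives \eqref{E:pole} and the analyticity.

It also shows that $\rho/\tau$ is affine in each $P_j$. This function is positive even at $P_j=0$, because a segment may consist of one site born on the last edge of the spine. Therefore $\zeta=e^{-t_r}\prod_jP_j/(\rho/\tau)$ is strictly increasing in each $P_j$. Raising all $z_u$ raises all $P_j$.
\end{proof}

\subsection{Identifying $\{S,\lambda\}$ from $\rho$}

\begin{proof}[Proof of Theorem~\ref{T:tree}]
We first recover $\Delta$. Write $\Delta=\Delta_0(z)-y\Delta_1(z)$, so that $\rho=\Delta_1/\Delta_0$. The polynomials $\Delta_0$ and $\Delta_1$ are coprime. Indeed, both have degree at most one in $z_u$, so a common factor involving $z_u$ would make $\rho$ independent of $z_u$.

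Suppose $E_0$ and $E_1$ have degree at most one in each variable and $\rho E_0=E_1$ on $G$. Then $\Delta_1E_0-\Delta_0E_1$ has degree at most two in each variable and vanishes on $G$, so it is zero. Thus $E_i=h\Delta_i$ for a polynomial $h$. Every variable occurs in $\Delta_0$ or $\Delta_1$, so $h$ is constant. Together with $\Delta(1,\dots,1)=1$, this makes $\Delta$ the unique solution of a linear system whose coefficients are affine in $\rho|_G$. The least-squares formula for this solution is analytic.

Next let $u,v\in C$ have their most recent common ancestor at depth $s>0$. Put $z_u=1+\xi$ and $z_v=1+\xi'$, and set all other variables to $1$. From \eqref{E:Delta} and \eqref{E:id},
\begin{equation}\label{E:pair}
\Delta=(1-c_{t_u}\xi)(1-c_{t_v}\xi')-K_{uv}\,\xi\xi',
\end{equation}
where
\[
K_{uv}=c_s(1+c_s)\beta_{t_u-s}\beta_{t_v-s}=\beta_{t_u}\beta_{t_v}\frac{\lambda\eta_s}{(1-\eta_s)^2}>0.
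\]
For a single leaf, $\Delta=1-c_{t_u}\xi$. Both $t\mapsto c_t$ and $s\mapsto\eta_s/(1-\eta_s)^2$ have positive derivatives. Given $\lambda$, we thus recover analytically the depth of every leaf and of every pairwise common ancestor. These depths determine $S$, which proves the first claim.

Finally, suppose $|C|\ge3$. We recover $\lambda$ from a three-leaf decomposition, in the spirit of \cite{Chang}. Take three leaves with induced topology $((u,v),w)$ and set the other variables to $1$. Let $(U_u,\Delta_u)$ and $(U_v,\Delta_v)$ be the pairs at the tops of the pendant edges of $u$ and $v$ in the induced tree. Since \eqref{E:Delta} is linear,
\[
\Delta=U_uU_v\,g_1(z_w)+\Delta_u\Delta_v\,g_2(z_w)
\]
with affine $g_1$ and $g_2$. So $\Delta\,\partial_v\partial_w\Delta-\partial_v\Delta\,\partial_w\Delta$ is $U_u\Delta_u$ times the Wronskians of $(U_v,\Delta_v)$ and $(g_1,g_2)$, which are constants. At $(1,1,1)$ it equals $-K_{vw}$ by \eqref{E:pair}. If the pendant edge of $u$ has length $t$ and $z_u=1+\xi$, then
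\[
\Delta\,\partial_v\partial_w\Delta-\partial_v\Delta\,\partial_w\Delta=-K_{vw}\,(1-c_t\xi)\big(1-(c_t-\beta_t)\xi\big).
\]
This quadratic determines the distinct numbers $c_t>c_t-\beta_t$ analytically. By \eqref{E:id},
\[
\lambda=\frac{c_t}{1+(c_t-\beta_t)}.
\]
The formula uses only the fact that $u$ belongs to the cherry. The cherries of any two rooted trees on the same three leaves share a leaf. Hence two pairs $(S,\lambda)$ with the same $\Delta$ have the same $\lambda$, whatever their topologies.
\end{proof}

\subsection{A product formula for unaligned sequences}

For each $u\in D$, choose functions $g_{u,1},\dots,g_{u,k_u}$ on $\A$ and \emph{gap weights} $z_{u,0},\dots,z_{u,k_u}\in(0,1)$. Define
\begin{equation}\label{E:Hu}
H_u=\sum_{0=i_0<i_1<\dots<i_{k_u}<i_{k_u+1}=L_u+1}\ \prod_{j=1}^{k_u}g_{u,j}\big(\I_u(i_j)\big)\prod_{j=0}^{k_u}z_{u,j}^{\,i_{j+1}-i_j-1}.
\end{equation}
Each term inspects $k_u$ sites of $\I_u$, which we call its \emph{marks}. For the reference leaf, choose $h_1,\dots,h_L$, each either centered or identically $1$. The positions with centered $h_i$ are the marks of $r$. Put
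\[
Y=1\{L_r=L\}\prod_{i=1}^Lh_i\big(\I_r(i)\big)\prod_{u\in D}H_u .
\]

A \emph{labeling} gives each mark of $r$ a label in $\{0\}\cup D$. It must use $0$ exactly $|\vec x|$ times and each $u$ exactly $k_u$ times, and position $1$ must be a mark with label $0$. Read the positions from left to right. The \emph{state} is the vector $(z_{u,j_u})_{u\in D}$, where $j_u$ counts the labels $u$ read so far. Let $z$ and $z'$ be the states before and after position $i$. The \emph{factor} of position $i$ is
\begin{equation}\label{E:factors}
\begin{cases}
\rho(z)&\text{if $i$ is not a mark},\\
\iota(z)\,(e^{t_rR}h_1)(x_1)&\text{if }i=1,\\
\zeta(z)\rho(z)\,(e^{t_rR}h_i)(x_j)&\text{if $i$ carries the $j$-th label $0$ and $j\ge2$},\\
w_u(z,z')\,\langle h_i,e^{t_{ru}R}g_{u,j}\rangle&\text{if $i$ carries the $j$-th label $u$}.
\end{cases}
\end{equation}

\begin{lemma}\label{L:product}
Let $k_r$ be the number of marks of $r$.
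\begin{enumerate}
\item[(i)] If $k_r>|\vec x|+\sum_{u\in D}k_u$, then $\E_\theta Y=0$. This holds for any bounded functions $H_u$ of $\I_u$ that, for each length, are sums of terms inspecting at most $k_u$ sites.
\item[(ii)] If $k_r=|\vec x|+\sum_{u\in D}k_u$, then $\E_\theta Y$ is $\tau\big((z_{u,k_u})_u\big)$ times the sum, over all labelings, of the product of the factors \eqref{E:factors}.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on the indel history and fix one term of each $H_u$. The sites at the leaves fall into homology classes. Each class has at most one site per leaf, and the letters of different classes are independent. A class that begins with an insertion has letter law $\pi$ throughout. So the term has mean zero unless every mark of $r$ is a copy of a root site or is homologous to a mark of another leaf. Different marks of $r$ lie in different classes, so at most $|\vec x|+\sum_uk_u$ of them can satisfy this. This proves (i).

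In case (ii), a term with nonzero mean must use each of these possibilities exactly once. Every root site survives to $r$ and is a mark there. Every other mark of $r$ is homologous to exactly one mark of another leaf, and all such marks are used. Homology preserves order, so these configurations are indexed by the labelings. In particular, the first root site occupies position $1$. A root site gives the letter factor $(e^{t_rR}h_i)(x_j)$. A homologous pair gives $\langle h_i,e^{t_{ru}R}g_{u,j}\rangle$ by reversibility.

It remains to average the gap weights over the histories that realize a given labeling. The lists of the root sites are independent and follow one another. Cut the combined list after each survivor. The first piece is the first root site, with mean weight $\iota(z)$. A piece ending at a later root site consists of a tail and that site, with mean weight $\tau(z)\iota(z)=\zeta(z)\rho(z)$. Any other piece ending at a survivor is a segment. Its mean weight is $w_u(z,z')$ if the survivor has label $u$, and $\rho(z)$ if it is not a mark. The last piece is a tail. By the renewal property, these means multiply.
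\end{proof}

Take $|\vec x|=1$, $L=2$, one mark in $u$ and none in the other leaves of $D$. Then (ii) expresses $\E_\theta Y$ as $\iota(z)w_u(z,z')\tau(z')$ times two letter factors, which can be chosen nonzero. By Lemmas~\ref{L:analytic} and~\ref{L:rho}, $w_u(z,z')$ is therefore analytic in $(S,\lambda)$.

\subsection{The statistics and their expectations}\label{S:stat}

We now prove Theorem~\ref{T:moments}. Choose reference leaves $r\in C$ and $r'\in C'$. Primes denote the objects of the side $C'$. Put $d=|D|$ and $d'=|D'|$. Choose a leaf $u_*\in D$ and a letter $o$. Set
\[
J'=3^{d'},\qquad k'=(2J'-1)d',
\]
and choose $J\ge3^d$ such that
\begin{equation}\label{E:J}
2J-1>2k'+2\bar M.
\end{equation}
Put $k_0=(2J-1)d$. Let $z^{(1)},\dots,z^{(J)}$ be a list of points of $G$ that includes all of them. Write $\bar z=(\frac45,\dots,\frac45)$ and $\hat z=z^{(J)}$. Let $z'^{(1)},\dots,z'^{(J')}$ list $G'$.

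Let $\mathcal F$ be the set of tuples $f=(f_1,\dots,f_M,f'_1,\dots,f'_M)$ of indicators of letters. Fix $f$ and $\gamma$. Let $(a_1,b_1),\dots,(a_\ell,b_\ell)$ list each pair $(a,b)$ exactly $\gamma_{ab}$ times, and put $k=k_0+2\ell$. By linearity we may assume that $p$ is a monomial. Its exponents are $m_0,\dots,m_{k_0},m'_0,\dots,m'_{k'}$.

\medskip\noindent
{\bf The leaves other than $r$ and $r'$. }
For $u\in D$, take $H_u$ from \eqref{E:Hu} with $2J-1$ marks, all with the function $1_o$, and with gap weights
\begin{equation}\label{E:zigzag}
\tfrac45,\ z_u^{(1)},\ \tfrac45,\ z_u^{(2)},\ \dots,\ \tfrac45,\ z_u^{(J)}.
\end{equation}
Do the same on $D'$ with the primed list. For $u_*$, append $2\ell$ marks with functions $1_{b_1},1_o,\dots,1_{b_\ell},1_o$, and append $\ell$ copies of $\frac45,\hat z_{u_*}$ to the gap weights. The leaves of $D$ have $k$ marks in total, and those of $D'$ have $k'$.

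\medskip\noindent
{\bf The reference leaves. }
A \emph{domino} is a pair of adjacent sites. Divide $\I_r$, from left to right, into
\begin{itemize}
\item a \emph{head} of $M$ sites, followed by $m_0$ free sites;
\item $k$ dominoes, of which the $j$-th is followed by $m_j$ free sites if $j\le k_0$;
\item $\sum_a\gamma_a$ \emph{composition} sites, then $M$ \emph{spare} sites, then a \emph{foot} of $M$ sites.
\end{itemize}
Divide $\I_{r'}$ into a head of $M$ sites, $m'_0$ free sites, and $k'$ dominoes, of which the $j$-th is followed by $m'_j$ free sites. Assign the letter $o$ to every domino, except that domino $k_0+2i-1$ of $r$ is assigned $a_i$ for $1\le i\le\ell$.

Put $H=0$ unless $\I_r$ and $\I_{r'}$ have exactly the lengths just described. Otherwise, $H$ is the product of all the $H_u$ and of the following factors:
\begin{itemize}
\item $1_a(\text{first letter})-1_a(\text{second letter})$ for each domino, where $a$ is its assigned letter;
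\item $1_a(\text{letter})$ for each composition site, where each $a$ is used $\gamma_a$ times in a fixed order;
\item $f_i(\I_r(i))-f_i(\I_r(L_r+1-i))$ for $1\le i\le M$;
\item $f'_i(\I_{r'}(i))-f'_i(\text{letter of the $i$-th spare site})$ for $1\le i\le M$.
\end{itemize}
These factors are bounded by $1$, and summing geometric series gives $|H_u|\le5^{k_u}$. So $|H|\le5^{k+k'}$, as required in (a).

The statistic $H$ does not involve $\pi$. For any given type, however, we may center both functions in each difference without changing it. We may also write each composition factor as $\pi_a+(1_a-\pi_a)$. Expanding, $H$ becomes a signed sum of products of functions of single leaves. In each product, $r$ has at least $M+k$ centered marks, and at most $M+k'$ sites of $r'$ are inspected. The two sides of a tree are independent given the type, so Lemma~\ref{L:product} applies to each side separately.

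\medskip\noindent
{\bf Types below $(C,M)$. }
On $\Theta(C,M')$ with $M'<M$, Lemma~\ref{L:product}(i) gives $\E_\theta H=0$. Suppose instead that the side containing $r$ misses a leaf of $D$. That leaf has at least $2J-1$ marks. So the other leaves on the side of $r$ have at most $k-(2J-1)+2k'+M$ inspected sites. Adding $|\vec x|\le\bar M$ gives less than $k$, by \eqref{E:J}. Again $\E_\theta H=0$.

\medskip\noindent
{\bf Types in $\Theta(C,M)$. }
By Lemma~\ref{L:product}(i), only the products with exactly $M+k$ marks in $r$ remain. In them, the composition sites give the constants $\pi_a$, no spare site is a mark, and the whole head of $r'$ is marked. We apply Lemma~\ref{L:product}(ii) on both sides.

Suppose a domino has label $0$. Moving its mark to its other site changes the sign. By \eqref{E:factors}, it does not change the product, since label $0$ does not change the state. Applying this to the first such domino, we see that these labelings cancel in pairs. In the remaining labelings the dominoes use all labels in $D$ and $D'$, and the marks in the heads and the foot have label $0$.

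The labels of the dominoes of $r$ form a word $\mathbf u=(u_1,\dots,u_k)$ containing each $u\in D$ exactly $k_u$ times. Let $z[j]$ be the state after $j$ dominoes, so that $z[0]=\bar z$ and $z[k]=\hat z$. Define
\[
V_u(a,b)=\langle1_a-\pi_a,e^{t_{ru}R}1_b\rangle=\pi_a(e^{t_{ru}R})_{ab}-\pi_a\pi_b.
\]
Then $|V_u|\le1$, and $V_u(o,o)>0$ by positive definiteness. The two positions of the mark of domino $j$ together give
\begin{equation}\label{E:domino}
w_{u_j}\big(z[j-1],z[j]\big)\,\big(\rho(z[j])-\rho(z[j-1])\big)\,V_{u_j}(a,b),
\end{equation}
where $a$ and $b$ are the letters assigned to the domino and to its partner in $u_j$. Let $\Pi_{\mathbf u}$ be the product of \eqref{E:domino} over $j\le k$. Define $\mathbf u'$, $z'[j]$ and $\Pi'_{\mathbf u'}$ in the same way.

Now consider the marks with label $0$. The mark of $f_1$ must be in the head. For $i\ge2$, moving the mark of $f_i$ from the head to the foot multiplies the sign and the indel factors by $-\delta$, where
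\[
\delta=\zeta(\hat z)/\zeta(\bar z)\in(0,1)
\]
by Lemma~\ref{L:rho}. In the head, this mark precedes the marks of $f_{i+1},\dots,f_M$. In the foot, it follows them. Put $\tilde f_i=e^{t_rR}(f_i-\langle f_i,1\rangle)$, and define $\tilde f'_i$ likewise with $t_{r'}$. Let $\Lambda_{M+1}$ be the scalar $1$, and set
\begin{equation}\label{E:Gamma}
\Lambda_i=\tilde f_i\otimes\Lambda_{i+1}-\delta\,\Lambda_{i+1}\otimes\tilde f_i,\qquad
\Gamma_f(\vec x,\vartheta)=(\tilde f_1\otimes\Lambda_2)(\vec x)\prod_{i=1}^M\tilde f'_i(x_i).
\end{equation}
Collecting all factors gives
\begin{equation}\label{E:full}
\E_\theta H=\Gamma_f\,W_0\prod_a\big(\pi_a\rho(\hat z)\big)^{\gamma_a}\sum_{\mathbf u,\mathbf u'}\Pi_{\mathbf u}\Pi'_{\mathbf u'}\prod_{j=0}^{k_0}\rho(z[j])^{m_j}\prod_{j=0}^{k'}\rho'(z'[j])^{m'_j},
\end{equation}
where
\[
W_0=\iota(\bar z)^M\tau(\bar z)^{M-1}\rho(\hat z)^{2M}\tau(\hat z)\cdot\iota'(\bar z')^M\tau'(\bar z')^{M-1}\tau'(\hat z')\in(0,1].
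\]

Let $\Omega$ be the finite set of pairs $\omega=((u_1,\dots,u_{k_0}),\mathbf u')$ that occur for some $\ell$. The states up to step $k_0$ depend only on $\omega$, so we may put
\[
\Xi_\omega=\big(\rho(z[0]),\dots,\rho(z[k_0]);\ \rho'(z'[0]),\dots,\rho'(z'[k'])\big).
\]
Grouping the terms of \eqref{E:full} by $\omega$ gives \eqref{E:key}. There are at most $n^{k+k'}$ pairs $(\mathbf u,\mathbf u')$, and each contributes at most $1$ in absolute value to the weights. This gives the bound on $\sum_\omega|W_{\omega,\gamma}|$. It remains to prove the last identity of (a), together with (b) and (c).

\subsection{Identifying $\{T,\lambda,\pi,R\}$}

Each domino changes one coordinate of the state. By \eqref{E:zigzag}, each coordinate moves alternately down and up, starting down. By Lemma~\ref{L:rho}, $\rho$ moves strictly in the same direction, whatever the type.

Let $\mathcal Z$ be the set of pairs of lists with the following shape. The first list falls strictly for $d$ steps, rises strictly for $d$ steps, and continues to alternate in runs of length $d$. The second list does the same with $d'$. A coordinate cannot move twice within one run. So $\Xi_\omega(\vartheta)\in\mathcal Z$ if and only if $(u_1,\dots,u_{k_0})$ is a concatenation of permutations of $D$ and $\mathbf u'$ is a concatenation of permutations of $D'$. Let $\Omega_*$ be the set of these $\omega$.

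For $\omega\in\Omega_*$ we have $z[(2i-1)d]=z^{(i)}$ for all $i\le J$, and likewise on the other side. A fixed coordinate projection of $\Xi_\omega$ therefore equals
\[
\Phi=(\rho|_G,\ \rho'|_{G'}).
\]
This includes the case $d'=0$, where the second list has one entry.

For $\omega\in\Omega_*$, the last $2\ell$ labels are all $u_*$. Let $\tilde z$ be $\hat z$ with coordinate $u_*$ raised to $\frac45$, and define
\[
B_a=\pi_a\rho(\hat z),\qquad
B_{ab}=-w_{u_*}(\hat z,\tilde z)\,w_{u_*}(\tilde z,\hat z)\,\big(\rho(\tilde z)-\rho(\hat z)\big)^2\,V_{u_*}(a,b)\,V_{u_*}(o,o).
\]
By \eqref{E:domino}, the last $2\ell$ dominoes contribute $\prod_{a,b}B_{ab}^{\gamma_{ab}}$. Hence $W_{\omega,\gamma}=W_{\omega,0}B^\gamma$ on $\Omega_*$. Each $W_{\omega,0}$ with $\omega\in\Omega_*$ is nonzero and has sign $(-1)^{dJ+d'J'}$, one minus sign for each downward step. So $W=\sum_{\omega\in\Omega_*}W_{\omega,0}$ never vanishes. This completes (a).

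By Theorem~\ref{T:tree}, $\rho|_G$ determines $\lambda$ and the side with leaf set $C$. Then $\rho'|_{G'}$ determines the other side. We now know $T$, $\rho$ and $w_{u_*}$. The $B_a$ give $\pi$. The entry $B_{oo}$ gives the positive number $V_{u_*}(o,o)$, and then the $B_{ab}$ give $V_{u_*}$ and hence $e^{t_{ru_*}R}$. The eigenvalues of $R$ are real, so the principal logarithm of this matrix is $t_{ru_*}R$. Every step is analytic, which proves (b).

\subsection{Identifying $\vec x$ given $\{T,\lambda,\pi,R\}$}

As $f_i$ ranges over the indicators of letters, $\tilde f_i$ ranges over a spanning set of $\HH$. The same holds for $\tilde f'_i$. By \eqref{E:Gamma},
\[
\Lambda_i=(\mathrm{Id}-\delta\,\mathsf C)(\tilde f_i\otimes\Lambda_{i+1}),
\]
where $\mathsf C$ permutes the tensor factors cyclically. The eigenvalues of $\mathsf C$ are roots of unity and $0<\delta<1$, so $\mathrm{Id}-\delta\mathsf C$ is invertible. (Operators of this form appear in \cite{Zagier}.) By downward induction on $i$, the functions $\tilde f_1\otimes\Lambda_2$ span $\HH^{\otimes M}$. The span of the $\Gamma_f$ therefore contains
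\[
\vec x\mapsto\prod_{i=1}^Mh_i(x_i)h'_i(x_i)\qquad\text{for all }h_i,h'_i\in\HH .
\]
If $a$, $b$ and $b'$ are distinct letters, then
\[
1_a=\Big(1_a-\frac{\pi_a}{\pi_b}1_b\Big)\Big(1_a-\frac{\pi_a}{\pi_{b'}}1_{b'}\Big)
\]
is a product of two centered functions. So for $\kappa\ge3$ the span contains the indicator of every $\vec x$. This proves (c) and completes the proof of Theorem~\ref{T:moments}. \qed

\begin{remark}[Variants]\rm
The same proof gives three further statements.
\begin{enumerate}
\item Our statistics vanish when some leaf sequence is empty. So Theorem~\ref{T:main} holds if only the loci present in all taxa are observed. To see this, divide $Q$ and $Q'$ by their probabilities of that event before subtracting them.
\item The third leaf of $C$ was used only to find $\lambda$. If all loci share a known $\lambda$, then Theorem~\ref{T:main} holds for $n\ge3$.
\item For $\kappa=2$, the space $\HH$ is spanned by one function $h$, which has no zeros. Each $\Gamma_f$ is then a nonzero multiple of $\prod_ih(x_i)^2$. So Theorem~\ref{T:main} holds for two letters among mixing distributions under which, given $|\vec x|$ and $\vartheta$, the ancestral letters are independent with law $\pi$. We leave arbitrary binary ancestors open.
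\end{enumerate}
\end{remark}

\section{Algorithms and their convergence}\label{sec:alg}

In this section we prove Theorem~\ref{T:est}. Let $\widehat\LL_N$ be the empirical distribution of the $N$ loci. Both estimators fit a mixture to $\widehat\LL_N$, and neither estimates an alignment or an individual gene tree. We make no claim about their running time.

\subsection{Reconstruction without known bounds}

Let $\mathfrak Q_j$ be the set of mixing distributions on $\Theta_j$ with $\int\Psi\,dQ\le j$. The function $\Psi$ is continuous and has compact sublevel sets in $\Theta_j$, so $\mathfrak Q_j$ is weakly compact.

\begin{algorithm}[H]
\caption{Mixing distribution without known bounds}\label{alg:1}
\begin{algorithmic}
\State \textbf{Input}: $N$, $\widehat\LL_N$
\For{$j=1$ to $N$}
\If{some $Q'\in\mathfrak Q_j$ satisfies $\|\LL_{Q'}-\widehat\LL_N\|_2\le N^{-1/4}$}
\State \textbf{return} such a $Q'$
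\EndIf
\EndFor
\State \textbf{return} an arbitrary mixing distribution
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{T:est}(i)]
The true $Q$ lies in some $\mathfrak Q_j$. The distance $\|\widehat\LL_N-\LL_Q\|_2$ has mean at most $N^{-1/2}$. By the bounded differences inequality, it exceeds $N^{-1/2}+\epsilon$ with probability at most $e^{-N\epsilon^2}$. So almost surely it is at most $N^{-1/4}$ for all large $N$. For these $N$, the output of Algorithm~\ref{alg:1} lies in $\mathfrak Q_j$, and its mixture is within $2N^{-1/4}$ of $\LL_Q$. For each outcome $y$, the function $\theta\mapsto\LL_\theta(y)$ is bounded and continuous. Hence every weak limit point $Q'$ of the outputs satisfies $\LL_{Q'}=\LL_Q$. Theorem~\ref{T:main} gives $Q'=Q$, and compactness gives convergence.
\end{proof}

\subsection{Reconstruction on a compact set}

\begin{algorithm}[H]
\caption{Mixing distribution on a compact set}\label{alg:2}
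\begin{algorithmic}
\State \textbf{Input}: $\KK$, $\widehat\LL_N$
\State \textbf{return} a minimizer $\widehat Q_N$ of $\|\LL_{Q'}-\widehat\LL_N\|_1$ over the probability measures $Q'$ on $\KK$
\end{algorithmic}
\end{algorithm}

A minimizer exists by weak compactness and Lemma~\ref{L:analytic}. The rate comes from a quantitative form of Theorem~\ref{T:main}.

\begin{prop}\label{P:holder}
Let $\kappa\ge3$ and $n\ge5$, let $\KK\subset\Theta$ be compact, and let $\varphi$ be an analytic map from $\Theta$ to a Banach space. There are $A>0$ and $\alpha\in(0,1]$ such that
\[
\Big\|\int\varphi\,d\sigma\Big\|\le A\,\|\LL_\sigma\|_1^{\alpha}
\]
for every signed measure $\sigma$ on $\KK$ of total variation at most $2$.
\end{prop}

\begin{proof}
Choose $\bar M$ with $\KK\subset\Theta_{\bar M}$. Write each stratum as $\Theta(C,M)$ with $|C|\ge n/2$. Order the strata by decreasing $|C|$, and those with the same pair of leaf sets by decreasing $M$. Each stratum is then below all earlier ones.

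Suppose $\sigma$ is carried by $\Theta(C,M)$ and later strata. Let $\sigma_1$ be its restriction to $\Theta(C,M)$, and put $\epsilon=\|\LL_\sigma\|_1\le2$. It suffices to show, for every analytic $\varphi$, that
\begin{equation}\label{E:step}
\Big\|\int\varphi\,d\sigma_1\Big\|\le A\epsilon^\alpha .
\end{equation}
Indeed, by Lemma~\ref{L:analytic} we may also apply \eqref{E:step} to $\theta\mapsto\LL_\theta$. This bounds $\|\LL_{\sigma-\sigma_1}\|_1$ by a constant times a positive power of $\epsilon$. We then continue with $\sigma-\sigma_1$ through the finitely many later strata.

Let $\KK_1\subset\mathcal V_C$ be the projection of $\KK\cap\Theta(C,M)$. By Theorem~\ref{T:moments}(c), the matrix $(W\Gamma_f(\vec x))_{\vec x,f}$ has full row rank, so it has an analytic right inverse. By Theorem~\ref{T:moments}(b), the map $(\Phi,B)$ is an injective immersion. It therefore embeds a relatively compact neighborhood of $\KK_1$ as an analytic submanifold. Nearest-point projection onto this submanifold is analytic near the image of $\KK_1$. Combining these facts,
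\[
\varphi(\vec x,\vartheta)=\sum_{f}\Gamma_f(\vec x,\vartheta)\,W(\vartheta)\,h_f\big(\Phi(\vartheta),B(\vartheta)\big)\qquad\text{for }\vartheta\in\KK_1,
\]
where each $h_f$ is analytic near $(\Phi,B)(\KK_1)$.

Let $j\ge1$. By Lemma~\ref{L:approx} in the Appendix, on this set $h_f$ is within $O(e^{-j})$ of a polynomial $\sum_\gamma p_{f,\gamma}(\Phi)B^\gamma$. Its degree is $O(j)$, and the norms of its coefficients sum to $e^{O(j)}$. The compact sets
\[
\bigcup_{\omega\in\Omega_*}\Xi_\omega(\KK_1)\qquad\text{and}\qquad\bigcup_{\omega\notin\Omega_*}\Xi_\omega(\KK_1)
\]
are disjoint. For any $j'\ge1$, the same lemma gives a polynomial $\chi$ with $\|\chi\|_1\le e^{O(j')}$ that is within $O(e^{-j'})$ of $1$ on the first set and of $0$ on the second.

Apply Theorem~\ref{T:moments}(a), extended linearly to vector coefficients, with $p=\chi\cdot(p_{f,\gamma}\circ\mathrm{pr})$. Sum over $f$ and $\gamma$. The resulting statistic $H$ has norm at most $e^{O(j+j')}$ and has mean zero on the later strata. On $\KK\cap\Theta(C,M)$,
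\[
\|\E_\theta H-\varphi(\theta)\|\le O(e^{-j})+e^{O(j)}e^{-j'}.
\]
Take $j'$ to be a large fixed multiple of $j$. Since $\int\E_\theta H\,d\sigma=\sum_yH(y)\LL_\sigma(y)$, we get
\[
\Big\|\int\varphi\,d\sigma_1\Big\|\le e^{O(j)}\epsilon+O(e^{-j}).
\]
Choosing $j$ close to a small multiple of $\log(1/\epsilon)$ proves \eqref{E:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:est}(ii)]
On $\KK$, each $L_u$ is a sum of at most $\bar M$ variables with geometric tails, whose ratio $q_{t_u}$ is bounded away from $1$. So the total length exceeds $j$ with probability $O(e^{-cj})$, for some $c>0$ depending only on $\KK$. There are $e^{O(j)}$ outcomes of total length at most $j$. By the Cauchy--Schwarz inequality,
\[
\E\|\widehat\LL_N-\LL_Q\|_1\le e^{O(j)}N^{-1/2}+O(e^{-cj}).
\]
With $j$ a small multiple of $\log N$, this is at most a constant times a negative power of $N$. The output of Algorithm~\ref{alg:2} satisfies $\|\LL_{\widehat Q_N}-\LL_Q\|_1\le2\|\widehat\LL_N-\LL_Q\|_1$. Apply Proposition~\ref{P:holder} to $\widehat Q_N-Q$, and then Jensen's inequality.
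\end{proof}

\section{Appendix}

\subsection{Four or fewer taxa}

\begin{proof}[Proof of Theorem~\ref{T:neg}(i)]
It suffices to find infinitely many types whose laws lie in one finite-dimensional space. A linear relation among these laws has coefficients summing to zero. Its normalized positive and negative parts are the two mixing distributions.

Fix $\pi$ and a one-letter ancestor, and take $R_{ab}=\nu\pi_b$ for $a\ne b$. In the algebra of Lemma~\ref{L:analytic}, let $Z_a$ be the one-letter sequence $a$ at leaf $u$, and let $\bar Z=\sum_a\pi_aZ_a$. Primes refer to a second leaf $v$. Elements belonging to different leaves commute. For this $R$, the last term in the bracket of \eqref{E:rec} is $\psi_t(X_a-\bar X)$, where $\psi_t=e^{-(1+\nu)t}$.

A side consisting of one edge to $u$ has law $E\,(1-c_{t_u}(\bar Z-1))^{-1}$, where $E$ is supported on sequences of length at most one. For fixed $c_{t_u}$, these laws lie in a finite-dimensional space. The law on the whole tree is the product of the laws of its sides. For $n=2$ it is therefore enough to vary $\nu$.

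Now take a side with two leaves $u$ and $v$, root edge of length $s$, and pendant edges of length $t$. Put $F=(1-c_t(\bar Z-1))(1-c_t(\bar Z'-1))$. At the branching,
\[
X_a=\big[1+(\beta_t-c_t)(\bar Z-1)+\psi_t(Z_a-\bar Z)\big]\big[1+(\beta_t-c_t)(\bar Z'-1)+\psi_t(Z'_a-\bar Z')\big]F^{-1}.
\]
Apply \eqref{E:rec} to the root edge, and multiply both the bracket and the inverted term on the right by $F$. The law of the side is
\[
E\,\Big(\Delta(\bar Z,\bar Z')-c_s\psi_t^2\sum_a\pi_a(Z_a-\bar Z)(Z'_a-\bar Z')\Big)^{-1},
\]
where $E$ is supported on pairs of sequences of length at most one. By \eqref{E:pair}, the inverted term depends on the four parameters $(s,t,\lambda,\nu)$ only through the three numbers
\[
c_{s+t},\qquad K_{uv},\qquad c_s\psi_t^2.
\]
By the constant rank theorem, applied where the rank is maximal, these numbers are constant along some nonconstant curve of parameters. Along it, the laws of the side lie in a finite-dimensional space. For $n=4$, take two such sides with equal parameters. For $n=3$, take one such side and a single edge of length $s+t$.
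\end{proof}

\subsection{Evolution without insertions}

\begin{proof}[Proof of Theorem~\ref{T:neg}(ii)]
No sequence is longer than $\vec x$, so all laws lie in a finite-dimensional space. For each topology $\mathsf t$, let $\mathcal M_{\mathsf t}$ be the convex set of finite mixtures over edge lengths on $\mathsf t$. Choose a point $\mu_{\mathsf t}$ in its relative interior. Let $\mu_0$ be the law under which every leaf equals $\vec x$. Letting all edge lengths tend to zero shows that $\mu_0$ lies in the closure of every $\mathcal M_{\mathsf t}$.

The segment from a relative interior point of a convex set to a point of its closure lies in the set, except possibly for that endpoint \cite[Theorem 6.1]{Rock}. Let $\epsilon>0$ be smaller than all entries of $\mathbf p$ and $\mathbf p'$. Then
\[
\Big(1-\frac\epsilon{\mathbf p_{\mathsf t}}\Big)\mu_0+\frac\epsilon{\mathbf p_{\mathsf t}}\,\mu_{\mathsf t}\in\mathcal M_{\mathsf t}.
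\]
Mixing these laws with weights $\mathbf p_{\mathsf t}$ gives $\mu_0+\epsilon\sum_{\mathsf t}(\mu_{\mathsf t}-\mu_0)$. This does not depend on $\mathbf p$, so the same construction with $\mathbf p'$ gives the same law.
\end{proof}

\subsection{Polynomial approximation}

The following is a standard estimate of Bernstein--Walsh type. We include a proof because we need the bound on the coefficients.

\begin{lemma}\label{L:approx}
Let $E\subset[-1,1]^m$ be compact, and let $h$ be analytic near $E$ with values in a Banach space. For each $j\ge1$ there is a polynomial $p$ of degree $O(j)$ with $\|p\|_1\le e^{O(j)}$ and $\sup_E\|h-p\|=O(e^{-j})$.
\end{lemma}

\begin{proof}
Distances are in the maximum norm. Let $T_\xi$ be the Taylor polynomial of $h$ of degree $j$ at $\xi$. By compactness and the Cauchy estimates, there is $\epsilon>0$ such that two bounds hold uniformly for $\xi$ within $\epsilon$ of $E$. First, $\|T_\xi\|_1\le e^{O(j)}$. Second, $\|h-T_\xi\|=O(e^{-j})$ within distance $\epsilon$ of $\xi$. Put $T_\xi=0$ for all other $\xi$.

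For $y\in[-1,1]^m$, consider a random vector with independent $\pm1$ coordinates and mean $y$. Let $b_\xi(y)$ be the probability that the average of $\ell$ independent copies equals $\xi$. These are polynomials of degree at most $m\ell$, and $\sum_\xi\|b_\xi\|_1\le2^{m\ell}$. Put $p=\sum_\xi b_\xi T_\xi$. By Hoeffding's inequality, the points $\xi$ farther than $\epsilon$ from $y$ have total probability at most $2me^{-\ell\epsilon^2/2}$. So on $E$,
\[
\|h-p\|\le O(e^{-j})+e^{O(j)}e^{-\ell\epsilon^2/2}.
\]
Take $\ell$ to be a large fixed multiple of $j$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALR} E.~S. Allman, C. Long and J.~A. Rhodes. Species tree inference from genomic sequences using the log-det distance. \emph{SIAM J. Appl. Algebra Geom.} 3, 2019.

\bibitem{APRS} E.~S. Allman, S. Petrovi\'c, J.~A. Rhodes and S. Sullivant. Identifiability of two-tree mixtures for group-based models. \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.} 8, 2011.

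\bibitem{AG} A. Arribas-Gil. Parameter estimation in multiple-hidden i.i.d. models from biological multiple alignment. arXiv:0909.0639, 2009.

\bibitem{Chang} J.~T. Chang. Full reconstruction of Markov models on evolutionary trees: identifiability and consistency. \emph{Math. Biosci.} 137, 1996.

\bibitem{CK} J. Chifman and L. Kubatko. Identifiability of the unrooted species tree topology under the coalescent model with time-reversible substitution processes, site-specific rate variation, and invariable sites. \emph{J. Theoret. Biol.} 374, 2015.

\bibitem{DNR} G. Dasarathy, R. Nowak and S. Roch. Data requirement for phylogenetic inference from multiple loci: a new distance method. \emph{IEEE/ACM Trans. Comput. Biol. Bioinform.} 12, 2015.

\bibitem{DR} C. Daskalakis and S. Roch. Alignment-free phylogenetic reconstruction: sample complexity via a branching process analysis. \emph{Ann. Appl. Probab.} 23, 2013.

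\bibitem{FR} W.-T.~L. Fan and S. Roch. Statistically consistent and computationally efficient inference of ancestral DNA sequences in the TKF91 model under dense taxon sampling. \emph{Bull. Math. Biol.} 82, 2020.

\bibitem{HJP} J. Hein, J.~L. Jensen and C.~N.~S. Pedersen. Recursions for statistical multiple alignment. \emph{Proc. Natl. Acad. Sci. USA} 100, 2003.

\bibitem{KS} B. Kagy and S. Sullivant. Identifiability of large phylogenetic mixtures for many phylogenetic model structures. arXiv:2508.05832, 2025.

\bibitem{Lambert} A. Lambert. The contour of splitting trees is a L\'evy process. \emph{Ann. Probab.} 38, 2010.

\bibitem{LS} C. Long and S. Sullivant. Identifiability of 3-class Jukes--Cantor mixtures. \emph{Adv. in Appl. Math.} 64, 2015.

\bibitem{MS} F.~A. Matsen and M. Steel. Phylogenetic mixtures on a single tree can mimic a tree of another topology. \emph{Syst. Biol.} 56, 2007.

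\bibitem{MR} E. Mossel and S. Roch. Phylogenetic mixtures: concentration of measure in the large-tree limit. \emph{Ann. Appl. Probab.} 22, 2012.

\bibitem{MoS} E. Mossel and M. Steel. A phase transition for a random cluster model on phylogenetic trees. \emph{Math. Biosci.} 187, 2004.

\bibitem{PN} P. Pamilo and M. Nei. Relationships between gene trees and species trees. \emph{Mol. Biol. Evol.} 5, 1988.

\bibitem{RS} J.~A. Rhodes and S. Sullivant. Identifiability of large phylogenetic mixture models. \emph{Bull. Math. Biol.} 74, 2012.

\bibitem{RNW} S. Roch, M. Nute and T. Warnow. Long-branch attraction in species tree estimation: inconsistency of partitioned likelihood and topology-based summary methods. \emph{Syst. Biol.} 68, 2019.

\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{SSH} M.~A. Steel, L.~A. Sz\'ekely and M.~D. Hendy. Reconstructing trees when sequence sites evolve at variable rates. \emph{J. Comput. Biol.} 1, 1994.

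\bibitem{SV} D. \v{S}tefankovi\v{c} and E. Vigoda. Phylogeny of mixture models: robustness of maximum likelihood and non-identifiable distributions. \emph{J. Comput. Biol.} 14, 2007.

\bibitem{Teicher} H. Teicher. Identifiability of mixtures. \emph{Ann. Math. Statist.} 32, 1961.

\bibitem{Thatte} B.~D. Thatte. Invertibility of the TKF model of sequence evolution. \emph{Math. Biosci.} 200, 2006.

\bibitem{TKF} J.~L. Thorne, H. Kishino and J. Felsenstein. An evolutionary model for maximum likelihood alignment of DNA sequences. \emph{J. Mol. Evol.} 33, 1991.

\bibitem{XLF} A. Xue, B. Legried and W.-T.~L. Fan. Joint identifiability of ancestral sequence, phylogeny and mutation rates under the TKF91 model. arXiv:2410.09620, 2024.

\bibitem{Zagier} D. Zagier. Realizability of a model in infinite statistics. \emph{Comm. Math. Phys.} 147, 1992.

\end{thebibliography}

\end{document}
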